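\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Exc}{\mathcal E_\alpha}
\newcommand{\Mm}{\mathcal E^*_n}

\title{The Price of an Exact Level in Neyman-Pearson Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a Neyman-Pearson learner gains from a slack $\epsilon_0$ in its level $\alpha$, when it competes with a VC class $\Hyp$ but may return any test. For every class outside a degenerate family, we determine the distribution-free minimax rate, logarithms included, as a function of the sample size $n$, the slack, and the optimal type II error. Without slack, empirical risk minimization is optimal class by class. In particular, its logarithmic factors, which improper learners remove in ordinary classification, cannot be removed here. A growing slack first erodes these logarithms, at a pace set by a \emph{sparse growth function} of $\Hyp$, and then makes the rate $O(1/n)$ for every VC class.
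\end{abstract}

\section{Introduction}

A learner in \emph{Neyman-Pearson classification} tries to detect data from a distribution $\mu_1$, while raising false alarms on at most a fraction $\alpha$ of the data from a null distribution $\mu_0$. It sees $n$ draws from $\mu_1$, and is compared with the best rule of level $\alpha$ in a class $\Hyp$ of VC dimension $d$. Kalan and Kpotufe \cite{KK} showed that the distribution-free rate for the excess type II error is $\sqrt{d/n}$, up to logarithms, whenever $\Hyp$ \emph{separates three points}. They also showed that this rate persists when the learner may return a rule in $\Hyp$ of level $\alpha+\epsilon_0$, for $\epsilon_0\le\alpha/d$. They leave the logarithms open, and point to the removal of such factors in ordinary classification \cite{H16}.

For the worst-case rate, standard chaining removes the logarithm. Logarithms matter when the best rule has a small error $\beta$. In ordinary classification, empirical risk minimization (ERM) then guarantees $\sqrt{\beta d\log(1/\beta)/n}+d\log(n/d)/n$, whereas \emph{improper} learners, whose output need not lie in $\Hyp$, attain
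\begin{equation}\label{eq:ordinary}
\sqrt{\beta d/n}+d/n
\end{equation}
\cite{H16,HLZ,MQZ}. But a vote among rules of level $\alpha$ need not have level $\alpha$. This suggests that the slack, which is of no use in \cite{KK}, is the resource that an improper learner consumes. Our question is therefore: \emph{for a given class, what does a slack $\epsilon_0$ buy a learner that may return any test?}

The answer depends on $\Hyp$ through $d$ and one function $\Lambda(M)$, which lies between $d$ and $d\log(e^2M)$. It counts, on a logarithmic scale, the ways in which rules in $\Hyp$ can miss at most $d$ out of $dM$ points. Suppose that $\mu_0$ is known and that two rules in $\Hyp$ take all four pairs of values. Put $\eta=\epsilon_0/\alpha\le1/48$ and $\theta=\min\{1,\sqrt{d/(n\beta)}\}$. No logarithms are hidden in what follows.

\begin{itemize}
\item At the exact level, the minimax rate is $\sqrt{\beta L/n}+L/n$ with $L=\Lambda(\min\{n/d,1/\beta\})$, and every ERM attains it. So improper and randomized learners bring no improvement, for any such class. For halfspaces and $\beta=0$ the rate is $d\log(2n/d)/n$.

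\item For $\eta\le\theta$, the same formula holds with $L=\Lambda(\min\{n/d,1/\beta,\theta/\eta\})$. The rate thus descends to \eqref{eq:ordinary} as $\eta$ approaches $\theta$. An optimal learner runs a form of ERM, and then spends the slack on regions that few plausible rules miss.

\item For $\eta\ge\theta$ and fixed $\alpha$, the rate is $d/(\epsilon_0n)$. With any fixed slack, the slow rate $n^{-1/2}$ therefore disappears for every VC class.
\end{itemize}
The constants in the first two statements are universal. In the third, our bounds differ by a factor $1/\alpha$, and we do not determine the exact dependence on $\alpha$.

\subsection*{Further Background and Related Work}

Upper bounds of order $n^{-1/2}$ for Neyman-Pearson ERM go back to \cite{CHHS,SN}. The closest work is \cite{KK}, whose setting we extend by the parameter $\beta$ and by allowing arbitrary tests.

In ordinary classification, logarithmic lower bounds concern proper learners. For $\beta=0$ they are governed by Helly-type numbers, and they do not apply to halfspaces \cite{BHMZ}. For $\beta>0$, Hanneke, Larsen and Zhivotovskiy \cite{HLZ} prove one for the class of all $d$-point sets, by lowering the mass of a hidden set. We use the same perturbation. We add a null distribution that constrains every test as properness would, and a weighting that makes the construction tight inside an arbitrary class. Zhivotovskiy and Hanneke \cite{ZH} bound the risk of ERM class by class under bounded noise, through local entropy, with lower bounds under a regularity condition. Our third regime is akin to the fast rates that Bousquet and Zhivotovskiy \cite{BZ} obtain from a cheap abstention option.

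Several tools are borrowed. The function $\Lambda$ is a variant of shallow-cell complexity \cite{CGKS}. Our packing argument follows \cite{Hau,Mus}, in the form given in \cite{KZ}, and the shifted symmetrization is from \cite{ZH}. The bound on the overlap of two independent fits adapts \cite{Sim,AHLZ}. The rule that allocates the slack uses the optimality argument of Kiefer and Wolfowitz \cite{KW}, much as it is used for exploration in \cite{Dud}.

\section{Setup and Definitions}

Let $\Hyp$ be a class of measurable rules $h:\X\to\{0,1\}$ with VC dimension $1\le d<\infty$, and fix $0<\alpha<1/2$. Singletons are measurable. As usual, we take the suprema and data-dependent selections below to be measurable, which is automatic for countable $\X$.

A \emph{test} is a measurable $\phi:\X\to[0,1]$, where $\phi(x)$ is the probability of an alarm at $x$. Its risks are $R_{\mu_0}(\phi)=\int\phi\,d\mu_0$ and $R_{\mu_1}(\phi)=\int(1-\phi)\,d\mu_1$. We assume that $\Hyp_\alpha(\mu_0)=\{h\in\Hyp:R_{\mu_0}(h)\le\alpha\}$ is nonempty, and write
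\[
R^*=\inf_{h\in\Hyp_\alpha(\mu_0)}R_{\mu_1}(h),\qquad \Exc(\phi)=\big(R_{\mu_1}(\phi)-R^*\big)_+ .
\]
We describe a rule by its \emph{acceptance set} $G=\{h=0\}$, and let $\A$ be the family of acceptance sets of $\Hyp_\alpha(\mu_0)$. Thus $\mu_0(G)\ge1-\alpha$ for all $G\in\A$, and $R^*=\inf_{G\in\A}\mu_1(G)$.

\begin{definition}
A \textbf{learner with slack $\epsilon_0\ge0$} knows $\mu_0$ and maps a sample from $\mu_1^n$, possibly at random, to a test $\hat\phi$ with $R_{\mu_0}(\hat\phi)\le\alpha+\epsilon_0$. For $\beta\in[0,1]$, the minimax rate over such learners is
\[
\Mm(\beta,\epsilon_0)=\sup_{\mu_0}\ \inf_{\hat\phi}\ \sup_{\mu_1:\,R^*\le\beta}\E\,\Exc(\hat\phi).
\]
\end{definition}

\noindent\textbf{Asymptotic notation.} The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants unless stated otherwise. Logarithms are natural, $1/0=\infty$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

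\section{Main Results}

For $x_0,x_*\in\X$, the \emph{anchored family} $\G(x_0,x_*)$ consists of the acceptance sets of all $h\in\Hyp$ with $h(x_0)=0$ and $h(x_*)=1$.

\begin{definition}
A \textbf{star of size $k$} consists of points $x_1,\dots,x_k$ and sets $G_1,\dots,G_k$ from one anchored family, such that $x_i\in G_j$ if and only if $i=j$. We say that $\Hyp$ \textbf{separates four points} if it has a star of size two.
\end{definition}

These are anchored, one-sided versions of the stars of \cite{HY}. Dropping the point $x_*$ from four-points separation gives the three-points separation of \cite{KK}. The extra point lets two incomparable rules both have a small type II error. Every class with $d\ge4$ separates four points.

\begin{definition}
For real $M\ge1$, the \textbf{sparse growth function} $\Gamma(M)$ is the largest value of
\[
\big|\{G\cap T:\ G\in\G(x_0,x_*),\ |G\cap T|\le d\}\big|
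\]
over all $x_0,x_*$ and all $T\subset\X$ with $|T|\le dM$. (It is $1$ if all anchored families are empty.) We put $\Lambda(M)=d+\log\Gamma(M)$, and $\Lambda(M)=\Lambda(1)$ for $0\le M<1$.
\end{definition}

The function $\Lambda$ is nondecreasing, and Sauer's lemma gives $d\le\Lambda(M)\le d\log(e^2M)$ for $M\ge1$. Both extremes occur for familiar classes. In the examples, $\X=\R^p$ with $p\ge2$, and $j=\lfloor p/2\rfloor$.

\begin{example}[Halfspaces]
Here $d=p+1$ and $\Lambda(M)\asymp d\log(2M)$. Let $x(t)=(t,t^2,\dots,t^{2j})$, padded with a zero if $p$ is odd. For each $j$-subset $I$ of $\{1,\dots,\lfloor dM\rfloor\}$, the polynomial $\prod_{s\in I}(t-s)^2-1/2$ is an affine function of $x(t)$. Among integers $t$, it is negative exactly on $I$. All these affine functions are positive at $x_*=x(0)$ and negative at a point $x_0$ far along the negative $2j$-th axis. So $\Gamma(M)\ge\binom{\lfloor dM\rfloor}{j}$.
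\end{example}

\begin{example}[Boxes]
If the sets $\{h=1\}$ are the axis-parallel boxes, then $d=2p$ and $\Lambda(M)\asymp d$. Indeed, a trace is determined by the numbers of new points cut off by the $2p$ successive faces, so $\Gamma(M)\le\binom{2d}{d}$.

If instead the sets $\{h=0\}$ are the boxes, then $\Lambda(M)\asymp d\log(2M)$. Place $\lfloor M\rfloor$ points on a decreasing line in the positive quadrant of each of $j$ disjoint coordinate planes. A box with a corner at $x_0=0$ can select any one point from each plane, and it avoids a distant $x_*$. So $\Gamma(M)\ge\lfloor M\rfloor^j$.
\end{example}

\subsection{Exact Level $\alpha$}

\begin{theorem}\label{thm:exact}
Let $n\ge d$ and $\beta\in[0,1]$.
\begin{enumerate}
\item[\rm(i)] If $\Hyp$ separates four points, then
\[
\Mm(\beta,0)\asymp\sqrt{\frac{\beta L}{n}}+\frac Ln,\qquad L=\Lambda\Big(\min\Big\{\frac nd,\frac1\beta\Big\}\Big).
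\]
\item[\rm(ii)] Otherwise, $\Mm(\beta,0)\lesssim1/n$ for $\beta\le1/4$.
\end{enumerate}
Every ERM over $\Hyp_\alpha(\mu_0)$ attains these upper bounds.
\end{theorem}

For intuition, take a star of size $k$. The null can be spread over $x_1,\dots,x_k$ so that every test of level $\alpha$, in $\Hyp$ or not, must accept one point's worth of the star. If $\mu_1$ is uniform on all but one of these points, the learner has to find that point. This is a coupon collector's problem, and it takes about $k\log k$ draws. For a fixed class, large stars are the only source of logarithms.

\begin{corollary}\label{cor}
Let $\Hyp$ separate four points, and let $n\ge\max\{d,2\}$ and $\beta\le1/4$. With constants that depend on $\Hyp$,
\[
\Mm(\beta,0)\asymp
\begin{cases}
\sqrt{\beta/n}+1/n&\text{if the stars of $\Hyp$ have bounded size,}\\[2pt]
\sqrt{\beta\log(1/\beta)/n}+(\log n)/n&\text{otherwise.}
\end{cases}
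\]
\end{corollary}

\subsection{Approximate Level $\alpha$}

\begin{theorem}\label{thm:slack}
Let $\Hyp$ separate four points, and let $n\ge d$, $\beta\in[0,1]$ and $0<\epsilon_0\le\alpha/48$. Put $\eta=\epsilon_0/\alpha$ and $\theta=\min\{1,\sqrt{d/(n\beta)}\}$.
\begin{enumerate}
\item[\rm(i)] If $\eta\le\theta$, then
\[
\Mm(\beta,\epsilon_0)\asymp\sqrt{\frac{\beta L}{n}}+\frac Ln,\qquad L=\Lambda\Big(\min\Big\{\frac nd,\frac1\beta,\frac\theta\eta\Big\}\Big).
\]
\item[\rm(ii)] If $\eta\ge\theta$, then
\[
\frac{\alpha d}{\epsilon_0n}\lesssim\Mm(\beta,\epsilon_0)\lesssim\frac d{\epsilon_0n}.
\]
\end{enumerate}
The upper bound in {\rm(ii)} holds for every VC class and every $\beta$.
\end{theorem}

For halfspaces and $\beta=0$, for instance, the rate is $\frac dn\log(2\min\{n/d,\alpha/\epsilon_0\})$. Reaching the ordinary rate $d/n$ for large $n$ thus requires inflating the level by a constant factor. Some restriction on $\epsilon_0/\alpha$ is needed in the theorem: with slack $\alpha$, a class of two rules is handled without data by taking a union.

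\begin{remark}
Part (ii) is consistent with Theorem 2 of \cite{KK}, whose learners must return a rule in $\Hyp$. Our lower bounds use only the weaker constraint $\E R_{\mu_0}(\hat\phi)\le\alpha+\epsilon_0$. They also hold when $\mu_0$ is seen only through a sample, since a learner that knows $\mu_0$ can draw one. Algorithm \ref{alg:slack} below does use knowledge of $\mu_0$.
\end{remark}

\section{Overview of Analysis}

We state the supporting bounds in Sections \ref{sec:up} and \ref{sec:low}, and then deduce the theorems. The lemmas are proved in the appendix. Throughout, we use that $\Lambda$ grows slowly.

\begin{lemma}\label{lem:reg}
For $M\ge0$ and $K\ge1$,
\begin{equation}\label{eq:reg}
\Lambda(KM)\le\Lambda(M)+d\log(2eK).
\end{equation}
Consequently, for every integrable random variable $U\ge0$,
\begin{equation}\label{eq:reg2}
\Lambda\big(KM\Lambda(M)/d\big)\lesssim\log(2K)\,\Lambda(M)\qquad\text{and}\qquad\|\Lambda(U)\|_2\lesssim\Lambda(\E U).
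\end{equation}
\end{lemma}

\subsection{Supporting Upper-Bounds}\label{sec:up}

\begin{alg}[ERM]\label{alg:erm}
Return a rule $\hat h\in\Hyp_\alpha(\mu_0)$ whose acceptance set contains the fewest sample points.
\end{alg}

\begin{lemma}\label{lem:erm}
For all $\mu_0,\mu_1$ and $\lambda\in(0,1]$, Algorithm \ref{alg:erm} satisfies
\[
\E\,\Exc(\hat h)\lesssim\lambda R^*+\frac{\Lambda(\lambda^2n/d)}{\lambda n}.
\]
\end{lemma}

The second learner raises extra alarms inside the acceptance set it has chosen. For $\gamma\in(0,1]$, define
\[
w(u)=\min\{1,\gamma(1-u)/u\},\qquad u\in[0,1].
\]
The extra alarm at $x$ has probability $w(p(x))$, where $p(x)$ is the weighted fraction of plausible rules that accept $x$. The weights can be chosen so that this is cheap for all plausible rules at once.

\begin{lemma}\label{lem:design}
For every nonempty $\mathcal V\subset\A$, there is a finite convex combination $p$ of indicators of sets in $\mathcal V$ such that $\int_Gw(p)\,d\mu_0\le2\gamma\alpha$ for all $G\in\mathcal V$.
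\end{lemma}

Fix such a function $p[\mathcal V]$ for each $\mathcal V$, and put $p[\emptyset]=0$.

\begin{alg}\label{alg:slack}
The parameters are $0<\gamma\le\lambda\le1$. If $n<3$, return any rule in $\Hyp_\alpha(\mu_0)$. Otherwise, let $\nu_1,\nu_2,\nu_3$ be the empirical measures of three disjoint subsamples of size $\lfloor n/3\rfloor$.
\begin{enumerate}
\item For $t=0,1,\dots$ and $i=1,2$, put
\[
b_t=\frac{2^t\Lambda(\lambda/\gamma)}{\lambda^2n},\qquad p_{i,t}=p\big[\{G\in\A:\nu_i(G)\le b_t\}\big],\qquad p_t=\min\{p_{1,t},p_{2,t}\}.
\]
\item Let $\hat G\in\A$ minimize $\max_{i\le3}\nu_i(G)$, let $\hat b$ be the minimum, and let $\hat t$ be the least $t$ with $b_t\ge\hat b$.
\item Return the test $\hat\phi$ that equals $1$ outside $\hat G$ and $w(p_{\hat t})$ on $\hat G$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:slack}
For all $\mu_0,\mu_1$, Algorithm \ref{alg:slack} always satisfies $R_{\mu_0}(\hat\phi)\le(1+4\gamma)\alpha$. Moreover,
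\[
\E\big(R_{\mu_1}(\hat\phi)-(1+5\lambda)R^*\big)_+\lesssim\frac{\Lambda(\lambda/\gamma)}{\lambda n}.
\]
\end{lemma}

In contrast with Lemma \ref{lem:erm}, the argument of $\Lambda$ no longer involves $n$. The region where $p_t$ is large has small $\mu_1$-mass, so there is little room to overfit on it. Where $p_t$ is small, the extra alarms compensate for overfitting.

\subsection{Supporting Lower-Bounds}\label{sec:low}

\begin{definition}
A \textbf{tree of width $M$} consists of anchors $x_0,x_*$, disjoint sets $V_1,\dots,V_j\subset\X\setminus\{x_0,x_*\}$ of size at most $M$, integers $k_1,\dots,k_j\ge1$, and a random vector $Z\in V_1\times\dots\times V_j$, such that:
\begin{enumerate}
\item[(a)] given $Z_1,\dots,Z_{i-1}$, the point $Z_i$ is uniform on some $k_i$ points of $V_i$;
\item[(b)] for each value $z$ of $Z$, some $G_z\in\G(x_0,x_*)$ satisfies $G_z\cap V_i=\{z_i\}$ for all $i$.
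\end{enumerate}
Its \textbf{weight} is $W=\sum_i\log k_i$.
\end{definition}

\begin{lemma}\label{lem:tree}
If $\Hyp$ separates four points, then for each integer $M\ge2$ it has a tree of width $M$ and weight $W\ge\Lambda(M)/34$.
\end{lemma}

\begin{lemma}\label{lem:low}
Suppose that $\Hyp$ has a tree of width $M$ and weight $W>0$. Let $r>0$, $\tau\in(0,1]$ and $\eta\ge0$ satisfy
\[
Mr\le\tfrac12,\qquad(1-\tau)r\le\beta,\qquad24n\tau^2r\le W,\qquad24\eta M\le\tau .
\]
Then $\Mm(\beta,\eta\alpha)\ge\tau r/24$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:exact}: Exact Level $\alpha$}\label{sec:pf1}

For later use, we allow any $0\le\eta\le\min\{\theta,1/48\}$, with $\theta$ as in Theorem \ref{thm:slack}. The present theorem is the case $\eta=0$. Note that $\theta^2n/d=\min\{n/d,1/\beta\}$, and put
\[
M_\eta=\min\{\theta^2n/d,\ \theta/\eta\},\qquad L=\Lambda(M_\eta),\qquad s=\max\{\beta,L/n\},\qquad\lambda=\sqrt{L/(ns)}.
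\]
Since $d\le dM_\eta\le n$, we have $d\le L\le2n$ and $s\le2$. Also $\lambda=\min\{1,\sqrt{L/(n\beta)}\}$, so
\begin{equation}\label{eq:cal}
\theta\le\lambda\le\theta\sqrt{L/d},\qquad\lambda\beta\le\lambda s=\frac L{\lambda n}\asymp\sqrt{\frac{\beta L}n}+\frac Ln .
\end{equation}

\noindent\textbf{(i) $\Hyp$ separates four points.}

\noindent$\bullet$ \emph{Upper bound.} Suppose that $M_\eta=\theta^2n/d$, as is the case for $\eta=0$. Then $\lambda^2n/d\le M_\eta L/d$, so $\Lambda(\lambda^2n/d)\lesssim L$ by \eqref{eq:reg2}. Lemma \ref{lem:erm} and \eqref{eq:cal} give the bound.

\noindent$\bullet$ \emph{Lower bound.} Let $M=\max\{2,\lfloor\min\{1/s,\theta/(24\eta)\}\rfloor\}$. Since $1/s\ge(d/L)\,\theta^2n/d$, we have $M_\eta\le48ML/d$. By \eqref{eq:reg},
\[
L\le\Lambda(M)+d\log(96eL/d)\le\Lambda(M)+L/2+Cd
\]
for a universal $C$. Hence $L\lesssim\Lambda(M)$, and Lemma \ref{lem:tree} gives a tree of width $M$ and weight $W\gtrsim L$.

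Take $\tau=\min\{1,48\lambda\}$ and $r=cs$, for a small universal $c>0$. We check the four conditions of Lemma \ref{lem:low} in order. First, $Mr\le4c\le1/2$. Second, $\tau<1$ implies $s=\beta$. Third, $24n\tau^2r\le24\cdot48^2cL\le W$. Last, $24\eta M\le\max\{48\eta,\theta\}\le\min\{1,48\theta\}\le\tau$. So $\Mm(\beta,\eta\alpha)\ge\tau r/24\gtrsim\lambda s$.

\medskip
\noindent\textbf{(ii) $\Hyp$ does not separate four points.} Then $d\le3$. Any two sets in $\mathcal C=\{G\in\A:\mu_1(G)<1/2\}$ intersect, because $\alpha<1/2$, and their union is not $\X$. So $\mathcal C$ is a chain. Fix $G_0\in\A$ with $\mu_1(G_0)\le0.3$. Let $\hat G$ be the acceptance set of the ERM, and let $\nu$ be the empirical measure.

If $\hat G\notin\mathcal C$, then $\nu(G_0)>0.4$ or $\mu_1(\hat G)-1.1\nu(\hat G)\ge0.06$. By Chebyshev's inequality and Lemma \ref{lem:dev} in the appendix, this has probability $\lesssim1/n+(\log(2n)/n)^2\lesssim1/n$.

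If $\hat G\in\mathcal C$, then $\hat G\setminus G_0$ contains no sample point. Among $n+1$ draws, at most one can be the only draw in some member of the chain $\{G\setminus G_0:G\in\mathcal C\}$. By exchangeability, $\E[\mu_1(\hat G\setminus G_0);\hat G\in\mathcal C]\le1/(n+1)$. Letting $\mu_1(G_0)\to R^*$ finishes the proof. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor}]
If stars of all sizes exist, then $\Gamma(M)\ge\lfloor dM\rfloor$, so $\Lambda(M)$ is of order $\log(2M)$. The formula follows from Theorem \ref{thm:exact} by considering the ranges $\beta\le1/n$, $1/n<\beta\le n^{-1/2}$ and $\beta>n^{-1/2}$.

Suppose instead that all stars have size at most $k$. By the sunflower lemma \cite{ER}, any family of more than $j!\,k^j$ sets of size $j$ contains $k+1$ sets whose pairwise intersections coincide. For traces of an anchored family, a private point from each of these sets would form a star of size $k+1$. So $\Gamma(M)\le\sum_{j\le d}j!\,k^j$ for all $M$.
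\end{proof}

\subsection{Proof of Theorem \ref{thm:slack}: Approximate Level $\alpha$}

\noindent\textbf{(i) Small slack.} Section \ref{sec:pf1} gives the lower bound, and also the upper bound when $M_\eta=\theta^2n/d$. If $M_\eta=\theta/\eta$, run Algorithm \ref{alg:slack} with the same $\lambda$ and with $\gamma=\eta/4\le\lambda$. Its level is at most $\alpha+\epsilon_0$. Since $\lambda/\gamma\le4M_\eta L/d$, we have $\Lambda(\lambda/\gamma)\lesssim L$ by \eqref{eq:reg2}. Lemma \ref{lem:slack} gives $\E\,\Exc(\hat\phi)\lesssim\lambda\beta+L/(\lambda n)$, and \eqref{eq:cal} applies.

\medskip
\noindent\textbf{(ii) Large slack.}

\noindent$\bullet$ \emph{Upper bound.} Run Algorithm \ref{alg:slack} with $\gamma=\lambda=\epsilon_0/7$, and return $\phi'=\hat\phi+5\lambda(1-\hat\phi)$. Its level is at most $\alpha+4\lambda\alpha+5\lambda\le\alpha+\epsilon_0$, and $R_{\mu_1}(\phi')=(1-5\lambda)R_{\mu_1}(\hat\phi)$. Therefore
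\[
\E\,\Exc(\phi')\le\E\big(R_{\mu_1}(\hat\phi)-(1+5\lambda)R^*\big)_+\lesssim\frac{\Lambda(1)}{\lambda n}\lesssim\frac d{\epsilon_0n}.
\]

\noindent$\bullet$ \emph{Lower bound.} Here $\theta<1$, so $\beta=d/(n\theta^2)\ge d/(n\eta^2)$. Lemma \ref{lem:tree} gives a tree of width $2$ and weight at least $d/34$. Apply Lemma \ref{lem:low} with $\tau=48\eta$ and $r=cd/(n\eta^2)\le c\beta$, for a small universal $c$. This yields $\Mm(\beta,\epsilon_0)\gtrsim d/(n\eta)$. \hfill$\square$

\appendix
\section{Proofs}

\subsection{Supporting Results}

We use two classical facts about a family of VC dimension at most $d$. By Sauer's lemma, it has at most $(eK)^d$ traces on a set of at most $Kd$ points, for $K\ge1$. By the one-inclusion theorem \cite{HLW}, there is a rule that maps $m$ i.i.d.\ points, labelled by any member of the family, to a classifier with expected error at most $d/(m+1)$.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
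For \eqref{eq:reg} we may assume $M\ge1$. Let $m'=\lfloor dM\rfloor$, and consider a set $T$ of size $m$ with $m'<m\le dKM$. A uniform $m'$-subset of $T$ contains a given set of size $j\le d$ with probability
\[
\binom{m'}j\Big/\binom mj\ge\Big(\frac{m'}{em}\Big)^j\ge(2eK)^{-d}.
\]
Traces contained in the subset remain distinct on it. Hence $\Gamma(M)\ge(2eK)^{-d}\Gamma(KM)$.

The first part of \eqref{eq:reg2} follows because $d\le\Lambda(M)$ and $d\log(\Lambda(M)/d)\le\Lambda(M)$. For the second, take $M=\max\{1,\E U\}$. By \eqref{eq:reg} and $\log(1+u)\le\sqrt u$, we have $\Lambda(U)\le3\Lambda(M)+d\sqrt{U/M}$.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $\nu$ be a finitely supported probability measure, and measure distances by $\nu(G\triangle G')$. Let $r\in(0,1]$ and $\rho=2^{-i}r$ with $i\ge1$, and let $F$ be a set with $\nu(F)\le r$. Suppose that the members of $\mathcal P\subset\{G\in\A:\nu(G)\le r\}$ are within $2\rho$ of $F$ and more than $\rho$ apart. Then $\log|\mathcal P|\lesssim i\Lambda(1/r)$.
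\end{lemma}

\begin{proof}
Let $T$ consist of $\lceil8d/\rho\rceil\le9d/\rho$ draws from $\nu$, and fix $G\in\mathcal P$. By Markov's inequality, each of the following has probability at least $3/4$:
\begin{itemize}
\item the one-inclusion classifier built from $G\cap T$ is within $\rho/2$ of $G$;
\item $|T\cap(G\setminus F)|\le72d$;
\item $|T\cap F|\le36\cdot2^id$.
\end{itemize}
So for some $T$, all three hold for a subfamily $\mathcal P'$ with $|\mathcal P'|\ge|\mathcal P|/4$. By the first property, the members of $\mathcal P'$ have distinct traces on $T$. If $r>1/2$, then $|T|\le18\cdot2^id$, and Sauer's lemma finishes the proof.

Let $r\le1/2$. Averaging over $\mu_0$ gives a point $x_0$ that lies in at least half of the members of $\mathcal P'$. Averaging over $\nu$ gives a point $x_*$ outside at least half of those. Thus $\mathcal P''=\mathcal P'\cap\G(x_0,x_*)$ has at least $|\mathcal P|/16$ members. By Sauer's lemma, they have at most $(36e2^i)^d$ traces on $T\cap F$.

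To count their traces on $T\setminus F$, colour this set at random with $q=\lceil2(72e)^2\rceil$ colours. A given trace has $d+1$ points of one colour with probability at most $\binom{72d}{d+1}q^{-d}\le(72e)^{2d}q^{-d}\le1/2$. So for some colouring, half of the traces have at most $d$ points of each colour. The number of traces is therefore at most $2\Gamma(9/\rho)^q$. Finally, $\Lambda(9/\rho)\lesssim i\Lambda(1/r)$ by \eqref{eq:reg}.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $\nu$ be the empirical measure of $n$ draws from $\mu_1$. For a fixed measurable set $B$ and $\lambda\in(0,1]$, put
\[
D_\nu(B,\lambda)=\sup_{G\in\A}\big(\mu_1(G\cap B)-(1+\lambda)\nu(G\cap B)\big)_+ .
\]
Then, for every $K\ge1$,
\[
\|D_\nu(B,\lambda)\|_2\lesssim\frac{\Lambda\big(\lambda^2n\mu_1(B)/d\big)}{\lambda n}\qquad\text{and}\qquad\E D_\nu(B,1)\lesssim\frac{\Lambda(K)}n+\frac{\mu_1(B)}K .
\]
\end{lemma}

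\begin{proof}
\textbf{Symmetrization.} By Jensen's inequality, we may replace $\mu_1$ by an independent copy $\nu'$ of $\nu$. Write
\[
\nu'-(1+\lambda)\nu=(1+\tfrac\lambda2)(\nu'-\nu)-\tfrac\lambda2(\nu'+\nu).
\]
Swapping paired draws at random and separating the two samples gives $\|D_\nu(B,\lambda)\|_2\le3\|O\|_2/n$, where
\[
O=\sup_{G\in\A}\Big(\sum_{l=1}^m(\sigma_l-\lambda/3)\one_G(x_l)\Big)_+ .
\]
Here $x_1,\dots,x_m$ are the draws that fall in $B$, and the $\sigma_l$ are independent uniform signs. We condition on the draws, and may assume $m\ge1$.

\textbf{Chaining.} For $k>0$, let $Y_k$ be the maximum of $|\sum_l\sigma_l\one_G(x_l)|$ over all $G\in\A\cup\{\emptyset\}$ that contain at most $k$ of these draws. Use the distance given by the empirical measure of $x_1,\dots,x_m$, and put $r=\min\{1,k/m\}$. We build nets $N_i$ of radius $2^{-i}r$ for these sets, starting from $N_0=\{\emptyset\}$. Around each $F\in N_{i-1}$, take a maximal family $\mathcal P$ as in Lemma \ref{lem:pack}, and let $N_i$ be the union of these families. Then $\log|N_i|\lesssim i^2\Lambda(m/k)$, and each member of $N_i$ differs from its parent $F$ on at most $2^{1-i}k$ draws. Once $2^{-i}r<1/m$, the net realizes all the relevant traces of $\A$.

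The largest absolute value among $N$ sums of at most $v$ signs has $L^6$ norm $\lesssim\sqrt{v\log(2N)}$. Hence
\[
\|Y_k\|_6\lesssim\sum_{i\ge1}\sqrt{2^{-i}k\,i^2\Lambda(m/k)}\lesssim\sqrt{k\Lambda(m/k)}.
\]

\textbf{Peeling.} Put $L=\Lambda(\lambda^2m/d)$ and $k_0=L/\lambda^2$. Then $\Lambda(m/k)\le L$ for $k\ge k_0$, and
\[
O\le Y_{k_0}+\sum_{k=2k_0,4k_0,\dots}(Y_k-\lambda k/6)_+ .
\]
Since $(y-a)_+\le y^3/a^2$ for $y\ge0$ and $a>0$, the conditional $L^2$ norm of $O$ is
\[
\lesssim\frac L\lambda+\sum_{k=2k_0,4k_0,\dots}\frac{(kL)^{3/2}}{(\lambda k)^2}\lesssim\frac L\lambda .
\]
The first claim now follows from $\E m=n\mu_1(B)$ and \eqref{eq:reg2}. The second follows from the first, because \eqref{eq:reg} gives $\Lambda(u)\le3\Lambda(K)+du/K$.
\end{proof}

\subsection{Proofs of Section \ref{sec:up} (Upper-Bounds)}

\begin{proof}[Proof of Lemma \ref{lem:erm}]
For every $G\in\A$, we have $R_{\mu_1}(\hat h)\le(1+\lambda)\nu(G)+D_\nu(\X,\lambda)$. Take expectations, apply Lemma \ref{lem:dev}, and let $\mu_1(G)\to R^*$. The claim follows since $R_{\mu_1}(\hat h)\ge R^*$.
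\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:design}]
For a finite convex combination $p$, define $\Psi(p)=\int\!\int_0^{p(x)}w(u)\,du\,d\mu_0(x)\in[0,1]$. Let $\ell\ge1$ be a Lipschitz constant of $w$, and let $s=\gamma\alpha/\ell$. Choose $p$ with $\Psi(p)\ge\sup\Psi-s\gamma\alpha/2$. For every $G\in\mathcal V$,
\[
\frac{s\gamma\alpha}2\ge\Psi\big(p+s(\one_G-p)\big)-\Psi(p)\ge s\int w(p)(\one_G-p)\,d\mu_0-\frac{\ell s^2}2 .
\]
Since $uw(u)\le\gamma(1-u)$, it follows that
\[
\int_Gw(p)\,d\mu_0\le\gamma\alpha+\gamma\int(1-p)\,d\mu_0\le2\gamma\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slack}]
The case $n<3$ is trivial. Write $L=\Lambda(\lambda/\gamma)$, so that $\lambda b_0=L/(\lambda n)$.

\textbf{Level.} We have $\nu_i(\hat G)\le b_{\hat t}$ for $i=1,2$, and $w(p_t)\le w(p_{1,t})+w(p_{2,t})$. Lemma \ref{lem:design} thus gives $R_{\mu_0}(\hat\phi)\le\alpha+4\gamma\alpha$.

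\textbf{The region where $p_t$ is large.} Fix $t$. We claim that, for $K\ge1$,
\begin{equation}\label{eq:overlap}
\E\,\mu_1(p_t>1/K)\lesssim K\big(b_t+\Lambda(K)/n\big).
\end{equation}
Let $q(x)=\mathbb P(p_{1,t}(x)>1/K)$. The functions $p_{1,t}$ and $p_{2,t}$ are i.i.d., so the left side equals
\[
\int q^2\,d\mu_1=\int_0^12u\,\mu_1(q>u)\,du .
\]
Fix $u\in(0,1)$, and consider the deterministic set $B=\{q>u\}$. Every set $G$ in the combination $p_{1,t}$ has $\nu_1(G)\le b_t$. Lemma \ref{lem:dev} therefore gives, for a universal $C\ge1$ and all $K'\ge1$,
\[
\frac{u\,\mu_1(B)}K\le\E\int_Bp_{1,t}\,d\mu_1\le2b_t+\E D_{\nu_1}(B,1)\le2b_t+C\Big(\frac{\Lambda(K')}n+\frac{\mu_1(B)}{K'}\Big).
\]
Take $K'=2CK/u$, absorb the last term on the left, and apply \eqref{eq:reg}. This yields
\[
u\,\mu_1(q>u)\lesssim K\big(b_t+\Lambda(K)\log(e/u)/n\big).
\]
Integrating over $u$ proves \eqref{eq:overlap}.

\textbf{Decomposition by alarm probability.} Keep $t$ fixed. Put $\lambda_j=2^j\lambda$, and let $J$ be the largest $j$ with $\lambda_j\le1$. Partition $\{w(p_t)<1\}$ into
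\[
B_0=\big\{w(p_t)<\min\{1,\lambda_1\}\big\},\qquad B_j=\big\{\lambda_j\le w(p_t)<\min\{1,\lambda_{j+1}\}\big\}\quad(1\le j\le J).
\]
For $j\ge1$ we have $(1-w(p_t))(1+\lambda_j)\le1$ on $B_j$. Hence every $G\in\A$ satisfies
\begin{equation}\label{eq:shell}
\int_G\big(1-w(p_t)\big)\,d\mu_1\le(1+\lambda)\nu_3(G)+\Delta_t,\qquad\text{where }\Delta_t=\sum_{j=0}^JD_{\nu_3}(B_j,\lambda_j).
\end{equation}
On $B_j$ we have $p_t>\gamma/(\gamma+2\lambda_j)\ge1/K_j$, where $K_j=3\cdot2^j\lambda/\gamma$. Also $\Lambda(K_j)\lesssim(1+j)L$ and $L/n\le b_t$. So \eqref{eq:overlap} gives $\E\mu_1(B_j)\lesssim(1+j)K_jb_t$, and thus
\[
\frac{\lambda_j^2n\,\E\mu_1(B_j)}d\lesssim16^j\,2^t\cdot\frac\lambda\gamma\cdot\frac Ld .
\]
The sets $B_j$ are independent of $\nu_3$. Apply Lemma \ref{lem:dev} conditionally on the first two subsamples, and then both parts of \eqref{eq:reg2}. We obtain
\begin{equation}\label{eq:delta}
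\|\Delta_t\|_2\lesssim\sum_{j=0}^J\frac{(1+j+t)L}{\lambda_jn}\lesssim(1+t)\lambda b_0 .
\end{equation}

\textbf{The choice of $t$.} If $\hat t\ge1$, then $\hat b>b_{\hat t-1}$. Applying \eqref{eq:shell} to $\hat G$ therefore gives
\[
R_{\mu_1}(\hat\phi)\le(1+2\lambda)\hat b+\Delta,\qquad\text{where }\Delta=\Delta_0+\sum_{t\ge1}(\Delta_t-\lambda b_{t-1})_+ .
\]
By \eqref{eq:delta} and the inequality $(y-a)_+\le y^2/(4a)$ for $a>0$,
\[
\E\Delta\lesssim\lambda b_0\sum_{t\ge0}(1+t)^22^{-t}\lesssim\frac L{\lambda n}.
\]
Finally, fix $G\in\A$. The variance of $\nu_i(G)$ is $\lesssim\mu_1(G)/n$, so the same inequality gives
\[
\E\big(\nu_i(G)-(1+\lambda)\mu_1(G)\big)_+\lesssim\frac1{\lambda n}.
\]
(The left side is zero if $\mu_1(G)=0$.) Now use $\hat b\le\max_i\nu_i(G)$ and $(1+2\lambda)(1+\lambda)\le1+5\lambda$, and let $\mu_1(G)\to R^*$.
\end{proof}

\subsection{Proofs of Section \ref{sec:low} (Lower-Bounds)}

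\begin{proof}[Proof of Lemma \ref{lem:tree}]
A star of size two is a tree of width $2$ and weight $\log2$. If $d\ge4$, a shattered set supplies two anchors and $\lfloor(d-2)/2\rfloor$ pairs $V_i$, and hence a tree of width $2$ and weight $\lfloor(d-2)/2\rfloor\log2$. So some tree of width $2$ has weight at least $d/8$. We now construct a tree of width $M$ whose weight satisfies $2W\ge\log\Gamma(M)-3d$. Then $\Lambda(M)\le2W+4d\le34\max\{W,d/8\}$, so the heavier of the two trees suffices.

Take $x_0,x_*,T$ that attain $\Gamma(M)$. Remove the anchors from $T$, which keeps the traces distinct, and pad $T$ with dummy points to size $dM$. At least $\Gamma(M)/(d+1)$ traces have the same size $j\le d$. Split $T$ at random into $d$ blocks of size $M$. A given $j$-set has one point in each of the first $j$ blocks with probability $M^j/\binom{dM}j\ge j!/d^j\ge e^{-d}$. So for some split, these blocks $V_1,\dots,V_j$, with the dummies discarded, carry a set $C_j\subset V_1\times\dots\times V_j$ of at least $e^{-2d}\Gamma(M)$ traces.

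We prune from the last coordinate backwards. Given a set $C_i$ of strings of length $i$, let $N_k$ be the number of strings of length $i-1$ that have at least $k$ extensions in $C_i$. Then $\sum_{k\ge1}N_k=|C_i|$. Since $\sum_k1/(2k^2)<1$, some $k_i$ satisfies $N_{k_i}\ge|C_i|/(2k_i^2)$. Let $C_{i-1}$ consist of these $N_{k_i}$ strings, and mark $k_i$ extensions of each.

At the end, $C_0$ consists of the empty string, so $\prod_i2k_i^2\ge|C_j|$. Generate $Z$ by following uniformly chosen marked extensions. This is a tree with $2W\ge\log\Gamma(M)-2d-j\log2$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Let $V=\bigcup_iV_i$, and let $\pi$ be the measure on $V$ that gives mass $r\log(k_i)/W$ to each point of $V_i$. Then $\pi(G_z)=r$ for all $z$. Moreover, $2r\le\pi(V)\le Mr\le1/2$, since every block of positive mass has at least two points.

\textbf{Distribution $\mu_0$.} Put $\mu_0=\alpha\pi/(\pi(V)-r)$ on $V$. This uses mass at most $2\alpha$, and the rest goes to $x_0$. The rule with acceptance set $G_z$ then has level exactly $\alpha$.

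\textbf{Distributions $\mu_1^z$.} Put $\mu_1^z=(1-\tau\one_{G_z})\pi$ on $V$, with the remaining mass at $x_*$. Then $R^*\le\mu_1^z(G_z)=(1-\tau)r\le\beta$. We draw $Z$ from the tree, and then draw the sample $S$ from $(\mu_1^Z)^n$.

\textbf{Reduction to estimating $Z$.} For a learner $\hat\phi$, define
\[
a=\int_{G_Z}\hat\phi\,d\pi,\qquad a'=\int_{V\setminus G_Z}(1-\hat\phi)\,d\pi .
\]
The constraint $\E R_{\mu_0}(\hat\phi)\le(1+\eta)\alpha$ implies $\E\int\hat\phi\,d\pi\le(1+\eta)(\pi(V)-r)$. Since $\int\hat\phi\,d\pi=\pi(V)-r+a-a'$, we get $\E(a-a')\le\eta Mr$. On the other hand,
\[
\Exc(\hat\phi)\ge R_{\mu_1^Z}(\hat\phi)-\mu_1^Z(G_Z)\ge a'-(1-\tau)a=\frac\tau2(a+a')-\Big(1-\frac\tau2\Big)(a-a').
\]
Let $\hat Z_i$ minimize $\hat\phi$ over $V_i$. Then $\hat\phi(Z_i)+1-\hat\phi(\hat Z_i)\ge1$. So if $\hat Z_i\ne Z_i$, the block $V_i$ contributes at least $r\log(k_i)/W$ to $a+a'$. Writing $f(z,\hat z)=\sum_i\log(k_i)\one\{z_i=\hat z_i\}$, we conclude that
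\begin{equation}\label{eq:red}
\E\,\Exc(\hat\phi)\ge\frac{\tau r}2\Big(1-\frac{\E f(Z,\hat Z)}W\Big)-\eta Mr .
\end{equation}

\textbf{Information bound.} Let $Q$ equal $\pi$ on $V$, with the remaining mass at $x_*$. Then
\[
\mathrm{KL}(\mu_1^z\|Q)\le\chi^2(\mu_1^z\|Q)=\tau^2r+\frac{\tau^2r^2}{1-\pi(V)}\le2\tau^2r .
\]
So the mutual information satisfies $I(Z;\hat Z)\le I(Z;S)\le2n\tau^2r\le W/12$. For a fixed $\hat z$, conditioning on one coordinate of $Z$ at a time gives
\[
\E e^{f(Z,\hat z)/2}\le\prod_i\Big(1+\frac{\sqrt{k_i}-1}{k_i}\Big)\le\prod_ik_i^{1/3}=e^{W/3}.
\]
Indeed, a factor equals $1$ if $k_i=1$, and is at most $5/4<2^{1/3}$ otherwise. Apply the Donsker-Varadhan inequality to the joint law of $(Z,\hat Z)$ and the product of its marginals. It yields $\frac12\E f(Z,\hat Z)\le I(Z;\hat Z)+W/3$, so $\E f(Z,\hat Z)\le5W/6$.

By \eqref{eq:red}, $\E\,\Exc(\hat\phi)\ge\tau r/12-\eta Mr\ge\tau r/24$. The same bound therefore holds under at least one $\mu_1^z$.
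\end{proof}

\end{document}
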